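# On the Convergence of Tsetlin Machines for Arbitrary Boolean Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) learns conjunctive clauses by means of finite automata and classifies by letting the clauses vote. Jiao, Zhang and Granmo showed that $m$ positive clauses learn the two-bit OR operator when the voting target satisfies $T\le\lfloor m/2\rfloor$, and later work extended their analysis to more bits. This article gives a necessary and sufficient condition for convergence, valid for every number of bits, training distribution and initial state. A TM with $m\ge T$ positive clauses converges almost surely if and only if $m$ implicants can cover every positive sample $T$ times. We then analyze the standard TM, whose clauses have both polarities, and prove that it converges almost surely if and only if some choice of its clauses separates the data with margin $T$. Even when it does not converge, and even under label noise, this TM spends a positive fraction of its time at the best classifiers of its size.

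## 1 Introduction

The Tsetlin Machine (TM) of Granmo [1] is built from Tsetlin Automata (TAs) [2]. Each TA decides whether one literal belongs to one conjunctive clause, and a vote among the clauses determines the output. The learnt model can be read as a list of rules, and training only moves counters up and down. The dynamics are nevertheless strongly coupled. The feedback to a TA depends on the rest of its clause, and the probability of feedback depends on the vote of all clauses.

Convergence was first studied one operator at a time: IDENTITY and NOT in [3], XOR in [4], and AND and OR in [5]. The main theorem of [5] states that $m$ positive clauses almost surely learn the two-bit OR operator if $T\le\lfloor m/2\rfloor$. Belaid et al. [6] treated conjunctions of any length, for a modified algorithm whose literals are updated independently. The closest work is that of Zhang, Jiao and Granmo [7], who extend the analysis of the TM itself to noisy labels, irrelevant variables and $k$ bits. A relation between the weighted TM and the perceptron is described in [8].

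To our knowledge, the guarantees in [3]–[5] and [7] concern positive clauses only. For targets with several sub-patterns, they reserve $T$ clauses for each of $e$ sub-patterns, or groups of sub-patterns that one clause can represent. This gives sufficient conditions of the form $T\le\lfloor m/e\rfloor$.

**Paper Contributions.** We determine exactly when the TM converges.

- For positive clauses, the exact condition is $m\ge\tau_T$, where $\tau_T$ is a covering number of the data (Theorem 1). It contains the theorem of [5] and every condition of the above form, and it can require fewer clauses by a factor of order $k$.
- For clauses of both polarities, the exact condition is that margin $T$ be representable (Theorem 2). The clauses need not be implicants, and exponentially fewer of them may suffice.
- When these conditions fail, every smaller positive margin that is representable is still attained during a positive fraction of the time.

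Identifying the absorbing states does not by itself prove such statements, because a Markov chain can be trapped in a closed class of several non-absorbing states. We therefore prove that a solution is reachable from every state. We fix a solution and measure progress towards it, an idea familiar from the perceptron convergence theorem [9] and from Papadimitriou's random walk for satisfiability [10].

**Paper Organization.** Section 2 specifies the TM and reduces convergence to reachability. Section 3 treats positive clauses and Section 4 treats both polarities. Section 5 concludes.

## 2 Brief Overview of the TM

### 2.1 Clauses and Votes

An input is $X=[x_1,\dots,x_k]\in\{0,1\}^k$ with $k\ge1$, and the $2k$ literals are the $x_i$ and the $\neg x_i$. For every clause $j$ and literal $\ell$, a TA holds a counter $a_{j\ell}\in\{1,\dots,2N\}$, where $N\ge1$. The array of all counters is the *state* of the TM. Clause $j$ includes the literals
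$$C_j=\{\ell: a_{j\ell}>N\}.$$
For a set $C$ of literals, we put $C(X)=1$ if all its members are true on $X$, and $C(X)=0$ otherwise. We say that $C$ *fires* or is *silent* on $X$, respectively. The empty clause always fires, as is usual during training.

We consider two architectures. The *one-polarity TM*, studied in [5], has $m$ positive clauses. The *two-polarity TM* of [1] has $m^+$ positive and $m^-$ negative clauses. The vote $v(X)$ is the number of firing positive clauses minus the number of firing negative clauses.

### 2.2 The Training Process

Samples $(X,y)$ are drawn independently from an arbitrary distribution $P$ on $\{0,1\}^k\times\{0,1\}$, with support $\mathcal S$. We denote a sample by its input and call it positive if $y=1$ and negative if $y=0$. A clause *supports* the samples of its own sign and *opposes* the others. The *margin* of a sample is $\mu(X)=(2y-1)v(X)$.

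The hyper-parameters are an integer $T\ge1$ and a real number $s>1$. When $X$ is drawn, each clause is selected independently with probability
$$u=\frac{T-\max(-T,\min(T,\mu(X)))}{2T}.\tag{1}$$
The counters of the selected clauses are then updated simultaneously and independently as follows, and are clipped to $\{1,\dots,2N\}$.

| Selected clause | Situation | Update of $a_{j\ell}$ |
|---|---|---|
| supporting (Type I) | the clause fires and $\ell$ is true | $+1$ with probability $(s-1)/s$ |
| supporting (Type I) | the clause is silent or $\ell$ is false | $-1$ with probability $1/s$ |
| opposing (Type II) | the clause fires and $\ell$ is false | $+1$ |

Nothing else changes. These are the feedback tables of [1] and [5], written in terms of counters. Type II feedback only raises counters of excluded literals, since a firing clause includes no false literal.

### 2.3 From Reachability to Convergence

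Let $D\subseteq\mathcal S$ and $\theta\in\{1,\dots,T\}$. A choice of clauses, or a state, *$\theta$-fits* $D$ if the following holds.

- For one polarity: $v\ge\theta$ on the positive samples of $D$, and $v=0$ on the negative ones.
- For two polarities: $\mu\ge\theta$ on all samples of $D$.

The state of the TM is a finite Markov chain. One state is *reachable* from another if a path of positive probability leads to it. For OR, the absorbing states in part (b) below were identified in [5].

**Lemma 1.**

*(a) If a set of states is reachable from every state, then almost surely the TM spends a positive limiting fraction of its time in this set.*

*(b) Every state that $T$-fits $\mathcal S$ is absorbing.*

*(c) Suppose that each polarity in use has at least $T$ clauses and that no choice of clauses $T$-fits $\mathcal S$. Then almost surely the clause outputs on $\mathcal S$ change infinitely often.*

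**Proof:** (a) The chain almost surely enters a closed communicating class. This class meets the given set, and each of its states has positive limiting frequency.

(b) For two polarities, $u=0$ on all samples. For one polarity, $u=0$ on positive samples, and no clause fires on a negative sample.

(c) In every state, some sample violates the definition of a $T$-fit. It has $u>0$, and it has a silent supporting clause or a firing opposing clause. Present it repeatedly. Until some clause output on it changes, $u$ stays the same. A silent supporting clause can lose all its literals within $N$ steps, and a firing opposing clause can acquire a false literal within $N$ steps. Thus an output changes within $N$ steps with a probability bounded below uniformly in the state. The claim follows from the Markov property. ∎

## 3 Convergence Analysis of the TM with One Polarity

In this section and the next, $Q=(Q_j)$ is a fixed choice of clauses that $\theta$-fits $D$. It is used only in the analysis. A literal is *right* for clause $j$ if it lies in $Q_j$, and *wrong* otherwise.

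### 3.1 The Directions of Transitions

Write $t_+=\max(t,0)$ and define
$$\Psi=\sum_{j=1}^m\Big(2\sum_{\ell\in Q_j}(N+1-a_{j\ell})_+\;+\;\max_{\ell\notin Q_j}(a_{j\ell}-N)_+\Big),$$
where an empty maximum is $0$. This is an integer between $0$ and $L=mN(4k+1)$. Let $p_{\min}$ be the least probability of a sample in $\mathcal S$, and put
$$\varepsilon=\frac{p_{\min}}{T\,2^{m}}\,\min\Big(\frac1s,\frac{s-1}{s}\Big)^{2k}.$$

**Lemma 2.** *From any state that does not $\theta$-fit $D$, the next step decreases $\Psi$ with probability at least $\varepsilon$.*

**Proof:** At least one of two cases applies.

**Case 1: Some clause fires on a negative sample $Z\in D$.** With probability at least $p_{\min}/2\ge\varepsilon$, the sample $Z$ is drawn and this clause is selected. Consider any selected clause $j$ that fires on $Z$. Since $Q_j(Z)=0$, one of its right literals is false on $Z$. That literal is excluded and its counter is raised, so the first term for $j$ falls by at least $2$. No counter is raised above $N+1$, so the second term rises by at most $1$. All other clauses are unchanged. Hence $\Psi$ decreases.

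**Case 2: A positive sample $X\in D$ has $v(X)<\theta$.** At least $\theta$ of the $Q_j$ fire on $X$, so some $j$ has $Q_j(X)=1$ and $C_j(X)=0$. This clause includes a wrong literal. By Eq. (1), $1/(2T)\le u\le1/2$. With probability at least $\varepsilon$, therefore, $X$ is drawn, only $j$ is selected, and exactly the counters of its included wrong literals are lowered. The second term for $j$ then falls by $1$, and no other term changes. ∎

### 3.2 The Exact Condition on $m$ and $T$

An *implicant* is a clause that is silent on all negative samples of $\mathcal S$. Let $\tau_\theta$ be the least number of implicants, with repetitions allowed, such that at least $\theta$ of them fire on each positive sample of $\mathcal S$. We set $\tau_\theta=\infty$ if some input occurs with both labels.

**Theorem 1.** *Consider the one-polarity TM with $m\ge T$, for any $k$, $P$, $N$, $s>1$ and initial state.*

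1. *If $m\ge\tau_T$, the TM is almost surely absorbed in a state that $T$-fits $\mathcal S$. The time $H$ at which this happens satisfies $\Pr(H>nL)\le(1-\varepsilon^L)^n$ for all integers $n\ge0$.*
2. *If $m<\tau_T$, the clause outputs on $\mathcal S$ almost surely change infinitely often.*
3. *If $1\le\theta\le T$ and $m\ge\tau_\theta$, the TM almost surely $\theta$-fits $\mathcal S$ during a positive limiting fraction of the time.*

**Proof:** A choice of $m$ clauses that $\theta$-fits $\mathcal S$ exists exactly when $m\ge\tau_\theta$, since spare clauses can be set to $x_1\wedge\neg x_1$. Statement 2 thus follows from Lemma 1(c).

If such a choice exists, apply Lemma 2 with $D=\mathcal S$. Since $\Psi$ cannot decrease more than $L$ times in succession, a fitting state is visited within $L$ steps with probability at least $\varepsilon^L$, from every state. Lemma 1(a) gives statement 3. For $\theta=T$, Lemma 1(b) and the Markov property give statement 1. ∎

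If $e$ implicants cover the positive samples, then $\tau_T\le T\tau_1\le Te$. Thus $T\le\lfloor m/e\rfloor$ is always sufficient. The next two examples show that it is not necessary, even for the least possible value $e=\tau_1$.

**Example 1.** Let all 16 inputs on four bits occur. Let $y=1$ exactly when $x_1+x_2+x_3=2$, or when $x_4=0$ and $x_1+x_2+x_3\le1$. We claim that
$$\tau_T=3T+\lceil 3T/2\rceil.$$
An implicant that fires on $1101$, $1011$ or $0111$ must fix the first three bits, so these inputs need $3T$ clauses. None of those clauses fires on $1000$, $0100$ or $0010$. No implicant fires on all of the latter three, because it would fire on $1110$. Hence they need $\lceil3T/2\rceil$ further clauses.

Conversely, take $T$ copies of each clause that fixes $(x_1,x_2,x_3)$ to a pattern with two ones. Add the clauses $\neg x_i\wedge\neg x_4$, $i=1,2,3$, with multiplicities $\lfloor T/2\rfloor$, $\lceil T/2\rceil$ and $\lceil T/2\rceil$. This proves the claim. In particular, the TM converges with $T=2$ and $m=9$, although $\tau_1=5$.

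**Example 2.** Let $k$ be even, and train on the OR operator with the zero input and all inputs having at least $k/2$ ones. Every implicant includes an unnegated literal. Any $k/2$ implicants are therefore silent together on some positive sample, so $\tau_1\ge k/2+1$. For $T=k/2$, the rule $T\le\lfloor m/e\rfloor$ asks for at least $k(k+2)/4$ clauses. The clauses $x_1,\dots,x_k$ show that $m=k$ already gives convergence.

**Remark 1.** The time bound in Theorem 1 is very large, but a general polynomial bound would imply NP $=$ RP. Indeed, it is NP-hard to decide whether a set of samples is consistent with a disjunction of two conjunctions [11]. Take $m=s=2$, $T=N=1$ and $P$ uniform on the samples. If the mean of $H$ were polynomial in $k$ and $|\mathcal S|$ whenever $\tau_1\le2$, running the TM would decide this problem in polynomial time with one-sided error.

### 3.3 The OR and the XOR Operators Revisited

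Let all $2^k$ inputs occur. For OR, a clause that fires on two distinct unit vectors also fires on the zero vector, so $\tau_T=kT$. Hence the TM converges to the $k$-bit OR operator **if and only if** $T\le\lfloor m/k\rfloor$. The sufficiency for $k=2$ is the theorem of [5]. For $k$-bit XOR, an implicant fires on at most one input, and the exact condition is $T\le\lfloor m/2^{k-1}\rfloor$.

It is conjectured in [5] that OR can still be learnt when $T>\lfloor m/2\rfloor$. Statement 3 gives a weak form of this. For $m\ge2$, the TM computes OR exactly, with at least $\lfloor m/2\rfloor$ votes on every positive input, during a positive fraction of the time. We do not show that this fraction is close to one.

## 4 Convergence Analysis of the TM with Two Polarities

With two polarities, $Q_j$ may fire on samples that it opposes. Type II feedback can then spoil a clause that is already correct. When $\mu(X)\le-T$, we have $u=1$, so this damage is unavoidable whenever $X$ is presented. Lemma 2 therefore does not carry over, and the clauses must be repaired in a suitable order.

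**Proposition 1.** *If some choice of clauses $Q$ $\theta$-fits $D$, then a state that $\theta$-fits $D$ is reachable from every state.*

The proof occupies Subsections 4.1–4.3. **Throughout them, we assume for contradiction that no fitting state is reachable from some state $a^0$.** All samples mentioned belong to $D$. Distinct samples have distinct inputs, because $Q$ fits $D$.

Two empty sets $Q_j$ of the same polarity can be replaced by $\{x_1\}$ and $\{\neg x_1\}$ without changing any vote. We may thus assume that at most one $Q_j$ of each polarity is empty.

### 4.1 The Available Transitions

Put $R_j=C_j\cap Q_j$. Clause $j$ is *clean* if $C_j=R_j$, and *dirty* otherwise. A sample is

- *active* if $\mu<T$, so that $u>0$;
- *free* if $-T<\mu<T$, so that $0<u<1$;
- *saturated* if $\mu\le-T$.

The *level* of a sample is $\lambda=\mu+T-1$. A sample is saturated exactly when its level is negative. A sample at level $0$ is free and has margin $1-T<\theta$.

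We use two kinds of moves.

**Push with an active sample $X$.** Every opposing clause that fires on $X$ receives Type II feedback, and nothing else changes. This has positive probability, since Type I feedback can leave all counters unchanged.

**Edit with a free sample $X$.** From each supporting clause silent on $X$, any chosen set of wrong literals is deleted, with their counters ending at $N$. At the same time, any chosen set of opposing clauses receives Type II feedback. Nothing else changes.

To realize an Edit, present $X$ repeatedly and lower the chosen counters to $N+1$. No clause changes its literals during this, so $X$ stays free. One more presentation performs all deletions and the Type II feedback. Each step has positive probability because $0<u<1$ and $s>1$.

A **Clean** is an Edit that deletes all wrong literals from some supporting clauses silent on $X$ and does nothing else. It can only change clause outputs from $0$ to $1$.

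Define
$$\Phi=\sum_j\Big(\sum_{\ell\in Q_j}\min(a_{j\ell},N+1)+\sum_{\ell\notin Q_j}\min(a_{j\ell},N)\Big).$$
Let $\mathcal M$ be the set of states that maximize $\Phi$ among those reachable from $a^0$. No Push or Edit decreases any summand of $\Phi$. A move that starts in $\mathcal M$ therefore ends in $\mathcal M$ and preserves every summand. In particular, it preserves every $R_j$.

**Lemma 3.** *The following hold in every state of $\mathcal M$.*

*(a) If $X$ is active and an opposing clause $j$ fires on $X$, then $Q_j(X)=1$. Moreover, one Type II feedback from $X$ makes $j$ include every literal false on $X$.*

*(b) If $\mu(X)<\theta$, then at least $\theta-\mu(X)$ supporting clauses $j$ have $Q_j(X)=1$ and $C_j(X)=0$. These clauses are dirty.*

*(c) If $X$ is free and a supporting clause $j$ has $C_j(X)=Q_j(X)=1$, then $R_j=Q_j$.*

**Proof:** (a) A Push with $X$ raises the counter in $j$ of every literal false on $X$, and these counters are at most $N$. Since $\Phi$ cannot increase, each such literal is wrong and has counter exactly $N$.

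(b) The margin of $X$ under $Q$ is at least $\theta$, so
$$\theta-\mu(X)\le\sum_{j\text{ supporting}}\big(Q_j(X)-C_j(X)\big)+\sum_{j\text{ opposing}}\big(C_j(X)-Q_j(X)\big).$$
By (a), the second sum is at most $0$, which gives the count. A clean clause fires whenever $Q_j$ does.

(c) Otherwise, an excluded right literal of $j$ is true on $X$. Type I feedback can raise its counter and change nothing else, which increases $\Phi$. ∎

### 4.2 Cleaning Both Polarities with Two Samples

Consider a state of $\mathcal M$ in which a positive sample $X$ and a negative sample $Z$ are both at level $0$. Let $J^+$ be the set of positive clauses silent on $X$, and $J^-$ the set of negative clauses silent on $Z$. The *gain* of a clause $j\in J^+\cup J^-$ is
$$(p_j,q_j)=\big(R_j(X)-C_j(X),\;R_j(Z)-C_j(Z)\big)\in\{0,1\}^2.$$
Cleaning $j$ adds $(p_j,-q_j)$ to the pair $(\lambda(X),\lambda(Z))$ if $j\in J^+$. It adds $(-p_j,q_j)$ if $j\in J^-$.

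**Lemma 4.** *In this situation,*
$$\sum_{J^+}p_j-\sum_{J^-}p_j\ge1,\qquad \sum_{J^-}q_j-\sum_{J^+}q_j\ge1.\tag{2}$$
*Furthermore, the clauses of $J^+\cup J^-$ can all be cleaned by a sequence of Cleans, each of which uses $X$ at level $0$ or $Z$ at level $0$.*

**Proof:** Let $C'_j=R_j$ for $j\in J^+\cup J^-$, and $C'_j=C_j$ otherwise. Every positive clause has $C'_j(X)\ge Q_j(X)$.

Suppose that a negative clause has $C'_j(X)=1$. Either it fires on $X$ already, or it does so after it alone has been cleaned with $Z$. In both cases $X$ is active, so $Q_j(X)=1$ by Lemma 3(a).

The margin of $X$ under $C'$ is therefore at least $\theta>1-T$. This is the first inequality in (2), and the second is symmetric.

We now construct the sequence. A clause not yet cleaned is unchanged, so only the levels need to be checked. Let $\gamma^\pm$ count the clauses of gain $(1,1)$ in $J^\pm$. By symmetry, assume $\gamma^+\le\gamma^-$. Let $\alpha$ count the clauses of gain $(1,0)$ in $J^+$, and let $\beta=\sum_{J^-}p_j$. Then
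$$\gamma^+\le\gamma^-\le\beta,\qquad \alpha+\gamma^+-\beta\ge1.$$
If $\beta=0$, clean $J^-$ and then $J^+$. Otherwise, put $c=\min(\gamma^+,\beta-1)$. We have $\alpha\ge\beta-c$. This is immediate if $c=\gamma^+$, and otherwise $\gamma^+=\beta$ and $\alpha\ge1=\beta-c$. Proceed as follows.

1. Clean one clause of gain $(1,0)$ in $J^+$. The levels become $(1,0)$.
2. Repeat $c$ times: clean a clause of gain $(1,1)$ in $J^-$, reaching $(0,1)$, and then one of gain $(1,1)$ in $J^+$, returning to $(1,0)$.
3. Enlarge the last Clean so far, which uses $X$, by $\beta-c-1$ further clauses of gain $(1,0)$ in $J^+$. It then ends at $(\beta-c,0)$.
4. Clean the rest of $J^-$ in one move. Exactly $\beta-c$ of these clauses have $p_j=1$, so $X$ returns to level $0$.
5. Clean the rest of $J^+$ in one move. ∎

### 4.3 Proof of Proposition 1

Form the directed graph on $\mathcal M$ whose arcs are the Pushes and the Cleans. Let $\mathcal K$ be a strongly connected component that no arc leaves. We will (1) find a state of $\mathcal K$ to which Lemma 4 applies, (2) find a needed clause that Lemma 4 leaves dirty, (3) determine the form of this clause, and (4) use it to contradict Lemma 3(c).

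**(1) Two samples at level 0.** If a sample is saturated, some opposing clause fires on it, and a Push increases the sum of all counters. A state of $\mathcal K$ that maximizes this sum therefore has no saturated sample. Among the states of $\mathcal K$ without saturated samples, choose $a$ with the largest number of clean clauses.

Since $a$ does not fit $D$, some sample has $-T<\mu<\theta$. By Lemma 3(b), we can use it to clean one dirty clause. By the choice of $a$, this saturates some sample. That sample has the opposite label, and it is at level $0$ in $a$.

Applying the same argument to this second sample, again from $a$, gives a sample of the first label at level $0$. Thus $a$ has a positive sample $X$ and a negative sample $Z$, both at level $0$.

**(2) A clause that remains dirty.** Run the sequence of Lemma 4 from $a$, ending in $a^*\in\mathcal K$. By Lemma 3(b), $J^+$ contains a dirty clause, so $a^*$ has more clean clauses than $a$. Some sample $W$ is therefore saturated in $a^*$. By the symmetry between the two signs, we may assume that $W$ is positive.

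By Lemma 3(b), at least $\theta+T\ge2$ positive clauses $j$ are dirty and silent on $W$ in $a^*$ and have $Q_j(W)=1$. Fix one with $Q_j\neq\emptyset$. Since it is still dirty, $j\notin J^+$. Hence $j$ fires on $X$ and is unchanged throughout the sequence.

Consider the first move of the sequence after which $W$ is saturated, and let $b\in\mathcal K$ be the state before it. This move lowers $\lambda(W)$, so it uses $Z$. In $b$ we thus have
$$\lambda(Z)=0,\qquad r:=\lambda(W)\ge0.$$
Among the clauses cleaned by the move, there is a set $M$ of $r+1$ negative clauses $i$ that are silent on both $Z$ and $W$ in $b$ and have $R_i(W)=1$. Fix one of them, $n\in M$.

**(3) The form of clause $j$.** From $b$, clean $M\setminus\{n\}$ with $Z$. This brings $W$ to level $0$, so we can clean $j$ with $W$. Thus $j$ is clean in some state of $\mathcal K$.

Follow a path in $\mathcal K$ from that state to $a$, where $j$ is dirty. The move after the last state in which $j$ is clean is a Push with a sample $U$ satisfying $R_j(U)=1$. By Lemma 3(a), $j$ then includes all literals false on $U$. No later move of the path deletes a literal from $j$, since that move would make $j$ clean.

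In $a$, clause $j$ therefore includes $R_j$ and all $k$ literals false on $U$. As it fires on $X$, the input $X$ is the bitwise complement of $U$, and $j$ fires on no other input. The set $R_j$ is true on two complementary inputs, so it is empty. Consequently,
$$\text{cleaning } j \text{ empties it and adds }(1,-1)\text{ to }(\lambda(W),\lambda(Z)).\tag{3}$$

**(4) The contradiction.** It suffices to reach a state of $\mathcal M$ in which $j$ is empty and $W$ is at level $0$. There, Lemma 3(c) gives $Q_j=R_j=\emptyset$, contrary to the choice of $j$. From now on we use general Edits. These may leave $\mathcal K$, but they remain in $\mathcal M$.

Start again from $b$. With $Z$, delete from each clause $i\in M\setminus\{n\}$ exactly the literals false on $W$. They are wrong literals, because $R_i(W)=1$. Now $(\lambda(W),\lambda(Z))=(0,g)$, where $g$ is the number of edited clauses that fire on $Z$.

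**Case 1: $g\ge1$.** An edited clause has changed from silent to firing on $Z$. Hence some literal $\ell$ is false on both $W$ and $Z$.

Let $G$ consist of $g-1$ of the edited clauses that fire on $Z$. In a single Edit with $W$, clean $j$ and give Type II feedback to $G$. By Lemma 3(a), every clause of $G$ now includes $\ell$, so it is silent on both samples. Together with (3), this gives the levels $(g,0)$.

Finally, clean $G\cup\{n\}$ with $Z$. These $g$ clauses start to fire on $W$, which returns to level $0$.

**Case 2: $g=0$.** Both $W$ and $Z$ are at level $0$. Define $J^\pm$ and the gains anew for the pair $(W,Z)$ in the present state, so that (2) holds. Clause $j\in J^+$ has gain $(1,1)$, and $n\in J^-$ has $p_n=1$. Below, positive clauses are cleaned with $W$ and negative clauses with $Z$.

If some $i\in J^-$ has gain $(0,1)$, clean $i$, $j$ and $n$ in this order. The levels become $(0,1)$, then $(1,0)$, and then $W$ is at level $0$.

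Otherwise, $q_i\le p_i$ for all $i\in J^-$. Since $q_j=1$, the second inequality in (2) yields two clauses $i_1,i_2\in J^-$ of gain $(1,1)$. Adding the two inequalities gives $\sum_{h\in J^+}(p_h-q_h)\ge2$, so some $h\in J^+$ has gain $(1,0)$. Clean $h$, $i_1$, $j$ and $i_2$ in this order. The levels become $(1,0)$, $(0,1)$, $(1,0)$ and $(0,1)$.

In every case, $j$ ends empty with $W$ at level $0$. This contradiction proves Proposition 1. ∎

### 4.4 The Exact Condition on $T$

Let $\theta^*$ be the largest value of $\min_{X\in\mathcal S}\mu(X)$ over all choices of $m^+$ positive and $m^-$ negative clauses. Define the *error* of a choice of clauses as $P(\mu(X)\le0)$, so that ties count as mistakes.

**Theorem 2.** *Consider the two-polarity TM with $m^+,m^-\ge T$, for any $k$, $P$, $N$, $s>1$ and initial state. The following hold almost surely.*

1. *If $T\le\theta^*$, the TM is absorbed in a state with margin at least $T$ on all of $\mathcal S$.*
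2. *If $T>\theta^*$, the clause outputs on $\mathcal S$ change infinitely often. If in addition $\theta^*\ge1$, the TM attains the optimal margin $\theta^*$ during a positive limiting fraction of the time.*
3. *During a positive limiting fraction of the time, the error of the TM equals the least error of any choice of $m^+$ positive and $m^-$ negative clauses.*

**Proof:** For statement 1, apply Proposition 1 with $D=\mathcal S$ and $\theta=T$, and then Lemma 1(a) and (b).

The first part of statement 2 is Lemma 1(c). The second follows from Proposition 1 with $D=\mathcal S$ and $\theta=\theta^*$, and from Lemma 1(a).

For statement 3, let $Q$ have the least error, and let $D$ be the set of samples on which its margin is positive. Every state that $1$-fits $D$ also has the least error. Apply Proposition 1 with $\theta=1$, and then Lemma 1(a). ∎

**Example 3.** Let $k$ be odd, and train on the majority operator with all $2^k$ inputs. Take $T$ positive copies of each $x_i$ and $T$ negative copies of each $\neg x_i$. These clauses have margin $T$, so the two-polarity TM converges with $m^+=m^-=kT$.

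With one polarity, no implicant fires on two distinct inputs having exactly $(k+1)/2$ ones, because it would also fire on their bitwise AND. By Theorem 1, convergence then requires at least $T\binom{k}{(k+1)/2}$ clauses. Negative clauses can thus reduce the number of clauses needed for convergence exponentially.

**Remark 2.** Statement 3 allows arbitrary label noise. Keeping the best state seen so far on a finite training set therefore yields, almost surely after finitely many steps, a minimizer of the training error. This parallels Gallant's pocket algorithm for the perceptron [12].

**Remark 3.** Our votes follow the training convention for empty clauses. If empty clauses are switched off for testing, the vote changes by a constant, and the decision threshold must be shifted by the same constant. This does not affect Theorem 1 when a negative sample exists, since a fitting state then has no empty clause.

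## 5 Conclusions

In both architectures, the TM converges almost surely exactly when its clauses can represent the data with $T$ votes. For positive clauses this is the covering condition $m\ge\tau_T$, of which $T\le\lfloor m/2\rfloor$ for OR is one instance. For two polarities it is the margin condition $T\le\theta^*$. Neither condition depends on $s$, on $N$, on the initial state, or on the sample probabilities beyond their support. We have not determined for which targets convergence is fast, or how large the fraction of time spent at optimal states is when the TM does not converge.
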